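# A Short Proof of the Revenue Guarantee for Shrinking Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller knows a population of bidders, each of whom attends the auction independently with probability $p$. Balcan, Prasad, and Sandholm showed that every sufficiently rich auction class contains an auction whose expected revenue is an $\Omega(p^2/k^{1+\log_{1/\gamma}(4/p)})$ fraction of the welfare of the whole population. Their proof randomizes over the nodes of a structure called a winner diagram. We give a direct proof that uses one auction, the one designed for the whole population. It earns a $p^k$ fraction of the welfare, and submodularity forces $\gamma\ge 1-1/k$, which makes $p^k$ the larger of the two fractions. For $p\ge 1/2$, the fraction $p^k$ is optimal under the stated assumptions.

## 1 Introduction

A firm that is losing customers often has to fix its selling rules before it learns which customers remain. In an auction, a departure can cost the seller both a buyer and a competitor who was keeping prices up. Balcan, Prasad, and Sandholm [1] model this with a known set $S$ of bidders in a combinatorial auction. The seller commits to a mechanism from a class $\mathcal M$. It is run on a random market $S_0\sim_p S$ that contains each bidder independently with probability $p\in(0,1]$. The question is how much of $W(S)$, the best welfare that $\mathcal M$ achieves on the whole population, can still be collected as revenue.

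### 1.1 Summary of contributions

We reprove the main result of [1]. Its two parameters are defined in Section 2. Roughly, $k$ bounds the number of bidders who win or set prices in a market, and $\gamma<1$ measures how slowly a certain average of welfares can fall as such bidders leave.

**Theorem 1.1.** *Under the assumptions of Section 2, the auction $M_S\in\mathcal M$ designed for the whole population satisfies*

$$
\mathbb E_{S_0\sim_p S}[\mathrm{Rev}_{M_S}(S_0)]\;\ge\;p^k\,W(S)\;\ge\;\frac{p^2}{k^{1+\log_{1/\gamma}(4/p)}}\,W(S).
$$

The outer inequality is the revenue guarantee of [1, Theorem 4.3], with implied constant $1$.

The proof in [1] groups markets into equivalence classes and arranges the classes in a winner diagram. It counts the "heavy" classes through the depth and branching of the diagram. It then bounds the expected welfare of a random market, applies Markov's inequality to show that a heavy class is likely, and runs the auction of a random heavy class.

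Our proof, in Section 4, replaces these steps with two observations.

1. The auction $M_S$ collects all of $W(S)$ whenever a fixed set of at most $k$ bidders attends.
2. Among any $k$ bidders, one contributes at most a $1/k$ share of a submodular function at the margin. This gives $\gamma\ge1-1/k$.

Section 3 shows that $p^k$ cannot be improved for $p\ge1/2$. Section 5 deduces the algorithmic form of the guarantee [1, Theorem 1.1], with the same sample size and running time.

### 1.2 Related work

*Shrinking markets.* The model, the quantities $\omega,\varphi,k,\gamma$, and the idea that markets with the same relevant bidders share an auction all come from [1]. We know of no other proof of its guarantee. Dobzinski and Uziely [3] study the revenue lost when one bidder leaves a single-item auction. Dughmi, Roughgarden, and Sundararajan [4] study when revenue is submodular in the set of bidders.

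*Techniques.* Inequality (2) below is the familiar self-bounding property of submodular functions; see Vondrák [7]. Lemma 4.1 is analogous to the locality axiom for violator spaces [6]. The learning step in Section 5 is the one used in [1], and rests on a generalization bound of Balcan, Sandholm, and Vitercik [2].

## 2 Problem formulation

There are $m$ items and a set $S$ of $n\ge2$ bidders whose valuations the seller knows. A *market* is a subset $T\subseteq S$, and $T-i$ means $T\setminus\{i\}$. The mechanisms in $\mathcal M$ are truthful and individually rational, and charge nonnegative payments. The revenue of $M$ on $T$ is $\mathrm{Rev}_M(T)$.

Let $W(T)$, written $W_{\mathcal M}(T)$ in [1], be the largest welfare that $\mathcal M$ achieves on $T$. It is nondecreasing in $T$, with $W(\emptyset)=0$, and we may suppose $W(S)>0$. Let $\mathrm{win}(T)\subseteq T$ be the set of winners in the allocation that achieves $W(T)$.

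**Assumptions.**

- **(A1) Welfare submodularity.** The function $W$ is submodular.
- **(A2) Full extraction.** For each market $T$ there is $M_T\in\mathcal M$ with $\mathrm{Rev}_{M_T}(T)=W(T)$.
- **(A3) Global-VCG-like property.** The mechanism $M_T$ depends on $T$ only through $\mathrm{win}(T)$ and the sets $\mathrm{win}(T-j)$, $j\in S$.

Winner monotonicity is also assumed in [1]. We will not need it.

**Ties.** We fix two conventions.

- **(T1)** Deleting a loser leaves the optimal allocation unchanged. Thus $i\notin\mathrm{win}(T)$ implies $\mathrm{win}(T-i)=\mathrm{win}(T)$ and $W(T-i)=W(T)$.
- **(T2)** A bidder with $W(\{i\})=0$, who by (A1) adds nothing to any market, is never counted as a winner.

The first convention appears in [1, proof of Theorem D.2]. The second corresponds to a special case of [1, Appendix C.1], where $T$ and $T-i$ are identified for such a bidder.

**Parameters.** Define

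$$
\omega(T)=\mathrm{win}(T)\cup\bigcup_{j\in T}\mathrm{win}(T-j),\qquad
k=\max_{T\subseteq S}|\omega(T)|,\qquad
\varphi(T)=\frac1n\sum_{j\in S}W(T-j),
$$

and

$$
\gamma=\max\left\{\frac{\varphi(T-i)}{\varphi(T)}\;:\;T\subseteq S,\ i\in\omega(T),\ \varphi(T-i)<\varphi(T)\right\}.
\tag{1}
$$

In [1], the maximum is first taken without the last condition, which is added if the result would be $1$ (Appendix C.1). Definition (1) covers both cases. If $\gamma=0$, we read $\log_{1/\gamma}$ as $0$.

*A note on the source.* We had the supplementary material of [1] at hand, but not its main text. The definition of $\omega$, the assumptions, and its Theorems 1.1 and 4.3 are restated from memory and were checked against their use in its Appendices A, C and D. No lemma or theorem of [1] is used in our proofs.

## 3 How much revenue can be lost

We begin with an example showing that the assumptions allow a loss exponential in $k$. It is not needed for the proof of Theorem 1.1.

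**Proposition 3.1.** *For each $k\ge2$ there is an instance with parameter $k$, satisfying the conditions of Section 2 and winner monotonicity, in which*

$$\max_{M\in\mathcal M}\mathbb E_{S_0\sim_pS}[\mathrm{Rev}_M(S_0)]=p^k\,W(S)\qquad\text{for all }p\ge1/2.$$

*Proof.* Take $k$ bidders and $k$ items. Bidder $i$ values a bundle at $1$ if it contains item $i$, and at $0$ otherwise. The mechanism $M_T$ offers item $i$ to bidder $i\in T$ at price $1$, provided that the other participants are exactly $T-i$. It makes no other offers, and indifferent bidders accept. It is truthful because the offers do not depend on the bids.

Let $\mathcal M=\{M_T:T\subseteq S\}$. The mechanism $M_T$ earns $|T|$ on $T$ and nothing on any other market. So $W(T)=|T|$ and $\mathrm{win}(T)=\omega(T)=T$, and all the conditions hold. The expected revenue of $M_T$ is $p^{|T|}(1-p)^{k-|T|}|T|\le p^kk$, with equality for $T=S$. $\square$

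## 4 The guarantee on preserved revenue

### 4.1 Two lemmas

The first lemma says that bidders outside $\omega(T)$ may leave without consequence.

**Lemma 4.1.** *If $\omega(T)\subseteq U\subseteq T$, then $\mathrm{Rev}_{M_T}(U)=W(T)$. Moreover, $M_U=M_T$ and $\varphi(U)=\varphi(T)$.*

*Proof.* No bidder of $T\setminus U$ wins in $T$ or in any $T-j$. Delete these bidders one at a time and apply (T1). This shows that $U$ has the same winners and welfare as $T$, and that $U-j$ has the same winners and welfare as $T-j$ for every $j\in S$. Hence $\varphi(U)=\varphi(T)$, and $M_U=M_T$ by (A3). By (A2), $\mathrm{Rev}_{M_T}(U)=W(U)=W(T)$. $\square$

In particular, $\varphi(T-i)<\varphi(T)$ already implies $i\in\omega(T)$. So every strict decrease of $\varphi$ is counted in (1).

Next, a submodular function $f$ with $f(\emptyset)=0$ satisfies

$$
\sum_{i\in T}\bigl(f(T)-f(T-i)\bigr)\le f(T).
\tag{2}
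$$

Indeed, if $T$ is built up one element at a time, adding $i$ increases $f$ by at least $f(T)-f(T-i)$. Inequality (2) applies to $W$. It also applies to $\varphi$, which is an average of the nondecreasing submodular functions $T\mapsto W(T-j)$.

**Lemma 4.2.** $\gamma\ge1-1/k$.

*Proof.* Choose $T$ with $|\omega(T)|=k$. The terms of (2) for $f=\varphi$ are nonnegative, so some $x\in\omega(T)$ has $\varphi(T-x)\ge(1-1/k)\varphi(T)$. If $\varphi(T-x)<\varphi(T)$, we are done.

It remains to treat the tie $\varphi(T-x)=\varphi(T)$, which is the degenerate case of [1, Appendix C.1]. Let $U$ be a minimal set containing $x$ with $\varphi(U-x)=\varphi(U)$. By (T2), $\varphi(\{x\})=(1-1/n)W(\{x\})>0=\varphi(\emptyset)$, so $U$ contains some $j\ne x$. Put $V=U-j$. Since $W$ is nondecreasing, the equality $\varphi(U-x)=\varphi(U)$ holds term by term, and its $j$th term reads $W(V-x)=W(V)$. Therefore

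$$
\varphi(V)>\varphi(V-x)\ge\left(1-\tfrac1n\right)W(V-x)=\left(1-\tfrac1n\right)W(V)\ge\left(1-\tfrac1n\right)\varphi(V).
$$

The three inequalities use, in order, the minimality of $U$, inequality (2) for $W$ on $V-x$, and monotonicity. So $\gamma\ge1-1/n\ge1-1/k$. $\square$

### 4.2 Proof of the main theorem

*Proof of Theorem 1.1.* All bidders of $\omega(S)$ attend with probability $p^{|\omega(S)|}\ge p^k$. In that event $M_S$ earns $W(S)$ by Lemma 4.1. Revenue is never negative, so the first inequality follows.

For the second, put $L=\log_{1/\gamma}(4/p)\ge0$. If $k\le2$, then $p^k\ge p^2\ge p^2/k^{1+L}$. If $k\ge3$, Lemma 4.2 gives $\ln(1/\gamma)\le\ln\bigl(1+\frac1{k-1}\bigr)\le\frac1{k-1}$. Hence $k^L\ge e^L\ge(4/p)^{k-1}$, and

$$
\frac{p^2}{k^{1+L}}\le\frac{p^{k+1}}{k\,4^{k-1}}\le p^k.\qquad\square
$$

Both bounds in Theorem 1.1 remain valid when $k$ is replaced by any upper bound on it. This is how [1] applies the guarantee to auctions with few winners or with bundling constraints.

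### 4.3 Other distributions over markets

Independence was used only to compute the probability that $\omega(S)$ attends. For an arbitrary distribution of $S_0$, Lemma 4.1 gives

$$\mathbb E[\mathrm{Rev}_{M_S}(S_0)]\ge\Pr[\omega(S)\subseteq S_0]\cdot W(S).$$

A different extension appears in [1, Theorem C.2], which is stated in terms of expected welfare and drops submodularity. We do not reprove that extension.

## 5 Choosing the auction

When $M_S$ can be written down, the seller has nothing to learn. This is the case for $\lambda$-auctions and affine maximizers, where [1, Proposition A.1] builds it from the efficient allocations of $S$ and of the markets $S-i$. For a class that is accessible only through its revenue functions, the usual sampling argument applies. We include it for completeness.

Call $\mathcal M$ *$(d,h)$-delineable* if its mechanisms are parameterized by vectors $\theta\in\mathbb R^d$ and, for each market, at most $h$ hyperplanes cut the parameter set into cells on which revenue is affine in $\theta$. We count cells of every dimension, and include among the hyperplanes any that bound the parameter set. Scale values so that $W(S)\le1$, which puts all revenues in $[0,1]$. We use two published facts.

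- **Uniform convergence [2].** A $(d,h)$-delineable class has pseudo-dimension $O(d\log(dh))$. Consequently, on
$$N=O\!\left(\frac{d\log(dh)+\log(1/\delta)}{\varepsilon^2}\right)$$
independently drawn markets, with probability at least $1-\delta$, every mechanism has average revenue within $\varepsilon/3$ of its expected revenue.
- **Arrangements [5].** The cells formed by $r\ge 2$ hyperplanes in $\mathbb R^d$ number $r^{O(d)}$ and can be listed in time $r^{O(d)}$.

**Theorem 5.1.** *Suppose that the assumptions of Section 2 hold and that $\mathcal M$ is $(d,h)$-delineable. Let $\tau$ be the time needed to generate one hyperplane. In time $Nh\tau+(Nh)^{O(d)}$ one can compute $\hat M\in\mathcal M$ such that, with probability at least $1-\delta$,*

$$
\mathbb E_{S_0\sim_pS}[\mathrm{Rev}_{\hat M}(S_0)]\;\ge\;p^kW(S)-\varepsilon\;\ge\;\frac{p^2}{k^{1+\log_{1/\gamma}(4/p)}}\,W(S)-\varepsilon.
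$$

*Proof.* Draw $N$ markets, generate their at most $Nh$ hyperplanes, and list the resulting cells. Average revenue is affine on each cell. A linear program therefore finds its supremum there, along with a point of the cell whose value is within $\varepsilon/3$ of the supremum. Let $\hat M$ be the best of these points. The total time is as stated.

The average revenue of $\hat M$ is at least that of $M_S$ minus $\varepsilon/3$. By uniform convergence, with probability at least $1-\delta$ its expected revenue is at least that of $M_S$ minus $\varepsilon$. Now apply Theorem 1.1. $\square$

## 6 Conclusions and future research

The guarantee of [1] is met by a seller who ignores shrinkage and runs the auction designed for the whole population. The reason is that submodularity keeps $\gamma$ within $1/k$ of $1$, so the factor $k^{\log_{1/\gamma}(4/p)}$ is already at least exponential in $k$. By Proposition 3.1, an exponential loss cannot be avoided under these assumptions alone. It would be useful to know which further properties of a constrained auction class make the loss polynomial in $k$.
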